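# Validity of the $SE(3)$ Kernel by Induction on the Number of Poses

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give an elementary proof of the theorem of Omainska, Yamauchi, Lederer, Hirche and Fujita that their kernel on $SE(3)$ is valid for Gaussian Process Regression. After one data point is moved to the origin, a single differentiation removes it from the Gram matrix, and induction finishes the proof. All weights and hyperparameters are covered. No integral, series expansion or theorem on kernels is used. The same induction gives strict positive definiteness and a lower bound on the posterior variance. We also derive the associated visual pursuit bound, with a correction to its gain constant.**

## I. Introduction

Gaussian Process (GP) models of rigid body motion need a covariance kernel on the space of poses [1], [2]. For poses in homogeneous form, Omainska et al. [1] proposed a squared exponential of a weighted Frobenius distance. Their main theorem [1, Thm. 1], on which their learning and pursuit results are built, states that this kernel is positive definite.

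The proof in [1] splits the kernel into a translational and a rotational factor and draws on four results. These are the validity of the Euclidean Gaussian kernel, a lemma on conditionally definite kernels [3, Lem. 5.5], Schoenberg's theorem [4], and the Schur product theorem. A shorter known route embeds the input space into a Euclidean space [3, Thm. 6.1], [5, Prop. 2.1]. However, this moves the whole difficulty to the Euclidean Gaussian kernel, which is usually treated by a Fourier transform [6, Sec. 6.2], an infinite series of product kernels [7, Sec. 3.1], or a convolution integral [8, Sec. 4.2]. Strict definiteness then takes a further argument, see e.g. [9].

We keep the embedding and replace the second step by a finite induction. The closest idea known to us is due to FitzGerald and Horn [10]. They treat fractional entrywise powers of matrices by differentiating along a path on which the last row and column are constant, and then apply the Schur product theorem. For the Gaussian kernel, a translation supplies such a path and the product theorem is not needed.

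This letter contains:

(i) A self-contained proof of [1, Thm. 1] that also gives strict definiteness (Sec. III-A and III-B).

(ii) A lower bound on the posterior variance from the same induction (Sec. III-C).

(iii) A direct derivation of the pursuit bound [1, Thm. 2] with a corrected constant (Sec. IV).

Part (i) does not depend on the other two.

*Notation:* $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms, and $x_{jm}$ is entry $m$ of $\boldsymbol x_j$. For symmetric $\mathbf K$, we write $\mathbf K\succeq0$ if $\boldsymbol c^\intercal\mathbf K\boldsymbol c\ge0$ for all $\boldsymbol c$, and $\mathbf K\succ0$ if the inequality is strict for $\boldsymbol c\ne\boldsymbol 0$. For $\boldsymbol\omega\in\mathbb R^3$, $\hat{\boldsymbol\omega}$ is the matrix of $\boldsymbol\omega\times(\cdot)$. For $\boldsymbol a=(\boldsymbol v,\boldsymbol\omega)\in\mathbb R^6$, $\hat{\boldsymbol a}=\left[\begin{smallmatrix}\hat{\boldsymbol\omega}&\boldsymbol v\\ \boldsymbol 0&0\end{smallmatrix}\right]$. The operator $\vee$ undoes the hat.

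## II. Problem Setting

A pose $\boldsymbol g=\left[\begin{smallmatrix}\boldsymbol R&\boldsymbol p\\ \boldsymbol 0&1\end{smallmatrix}\right]\in SE(3)$ consists of a rotation $\boldsymbol R\in SO(3)$ and a position $\boldsymbol p\in\mathbb R^3$. Given weights $\rho_p,\rho_R\ge0$ with sum one and hyperparameters $\sigma_f,l>0$, the distance and kernel of [1] are

$$d^2(\boldsymbol g,\boldsymbol g')=\rho_p\|\boldsymbol p-\boldsymbol p'\|^2+\tfrac{\rho_R}{4}\|\boldsymbol R-\boldsymbol R'\|_F^2,\tag{1}$$

$$\mathrm k(\boldsymbol g,\boldsymbol g')=\sigma_f^2\exp\Big(-\frac{d^2(\boldsymbol g,\boldsymbol g')}{2l^2}\Big).\tag{2}$$

**Definition 1.** A symmetric function $\mathrm k$ is a *valid* (positive definite) kernel if the Gram matrix $\mathbf K=[\mathrm k(\boldsymbol g_j,\boldsymbol g_k)]_{j,k=1}^N$ satisfies $\mathbf K\succeq0$ for every $N$ and all poses $\boldsymbol g_1,\dots,\boldsymbol g_N$.

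Since (2) is symmetric, the task is to show $\mathbf K\succeq0$.

## III. Rigid Motion Gaussian Process

### A. Distance on $SE(3)$

In the manner of [3], [5], list the weighted entries of a pose as

$$\boldsymbol x(\boldsymbol g)=\frac1l\Big(\sqrt{\rho_p}\,\boldsymbol p,\ \tfrac{\sqrt{\rho_R}}2R_{11},\ \tfrac{\sqrt{\rho_R}}2R_{12},\dots,\tfrac{\sqrt{\rho_R}}2R_{33}\Big)\in\mathbb R^{12}.$$

Then (1) reads

$$d(\boldsymbol g,\boldsymbol g')/l=\|\boldsymbol x(\boldsymbol g)-\boldsymbol x(\boldsymbol g')\|.\tag{3}$$

### B. Validity of the Kernel

**Theorem 1.** *The kernel (2) is valid for all $\sigma_f,l>0$ and all weights $\rho_p,\rho_R\ge0$. If both weights are positive and the poses are distinct, then $\mathbf K\succ0$.*

*Proof:* For points $\boldsymbol x_1,\dots,\boldsymbol x_N\in\mathbb R^{12}$, consider

$$\mathbf G=\big[\mathrm e^{-\|\boldsymbol x_j-\boldsymbol x_k\|^2/2}\big],\qquad \mathbf E=\big[\mathrm e^{\boldsymbol x_j^\intercal\boldsymbol x_k}\big].$$

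We have $G_{jk}=w_jE_{jk}w_k$ with $w_j=\mathrm e^{-\|\boldsymbol x_j\|^2/2}>0$. Hence $\mathbf G\succeq0$ if and only if $\mathbf E\succeq0$, and likewise for $\succ$. By (3), $\mathbf K=\sigma_f^2\mathbf G$ when $\boldsymbol x_j=\boldsymbol x(\boldsymbol g_j)$.

We show $\mathbf G\succeq0$ for arbitrary points of $\mathbb R^{12}$ by induction on $N$, the case $N=1$ being clear. Since $\mathbf G$ depends only on differences, we may assume $\boldsymbol x_N=\boldsymbol 0$. For $\boldsymbol c\in\mathbb R^N$ and $t\ge0$, let

$$q(t)=\sum_{j,k\le N}c_jc_k\,\mathrm e^{t\boldsymbol x_j^\intercal\boldsymbol x_k}.$$

The terms with $j=N$ or $k=N$ are constant, so

$$q'(t)=\sum_{m=1}^{12}\ \sum_{j,k<N}(c_jx_{jm})(c_kx_{km})\,\mathrm e^{t\boldsymbol x_j^\intercal\boldsymbol x_k}.\tag{4}$$

Each inner sum is a quadratic form of the matrix $\mathbf E$ of the $N-1$ points $\sqrt t\,\boldsymbol x_j$, and is nonnegative by induction. Therefore

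$$\boldsymbol c^\intercal\mathbf E\boldsymbol c=q(1)\ge q(0)=(c_1+\dots+c_N)^2\ge0,\tag{5}$$

which proves validity.

For positive weights, distinct poses give distinct points, and we run the same induction with $\succ$. Let $\boldsymbol c\neq\boldsymbol 0$. If $c_j\ne0$ for some $j<N$, then some $c_jx_{jm}\ne0$ because $\boldsymbol x_j\ne\boldsymbol 0$, so (4) is positive for $t>0$. Otherwise $q(0)=c_N^2>0$. In both cases $q(1)>0$. ∎

### C. Posterior Variance

With observation noise of variance $\sigma_n^2>0$, the posterior variance at a test pose $\boldsymbol g$ is

$$\sigma^2(\boldsymbol g)=\sigma_f^2-\mathbf k^\intercal\boldsymbol\alpha,\qquad \boldsymbol\alpha=(\mathbf K+\sigma_n^2\boldsymbol I)^{-1}\mathbf k,\qquad \mathbf k=[\mathrm k(\boldsymbol g_j,\boldsymbol g)]_{j=1}^N.$$

Two-sided bounds are known for the Gaussian kernel on an interval, see [11]. Identity (4) gives a lower bound that involves only the distances to the data.

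**Corollary 1.** *Let $T_1,\dots,T_N$ be independent exponential random variables with rates $r_j=d^2(\boldsymbol g,\boldsymbol g_j)/l^2>0$. Then*

$$\sigma^2(\boldsymbol g)\ge\sigma_f^2\Pr\{T_1+\dots+T_N\le1\}.$$

*Proof:* Add the point $\boldsymbol x_0=\boldsymbol x(\boldsymbol g)$ and let all double sums start at index $0$. Let $F_N$ be the distribution function of $T_1+\dots+T_N$, with $F_0(t)=1$ for $t\ge0$. We claim that

$$\sum_{j,k\le N}a_ja_k\,\mathrm e^{-t\|\boldsymbol x_j-\boldsymbol x_k\|^2/2}\ge a_0^2F_N(t)\tag{6}$$

for all $\boldsymbol a$ and $t\ge0$. With $a_j=c_j\mathrm e^{t\|\boldsymbol x_j\|^2/2}$, this reads $q(t)\ge c_0^2\mathrm e^{t\|\boldsymbol x_0\|^2}F_N(t)$. It is an equality for $N=0$. For $N\ge1$, translate so that $\boldsymbol x_N=\boldsymbol 0$, whence $\|\boldsymbol x_0\|^2=r_N$. Then $q(0)\ge0$, (4) and induction give

$$q(t)\ge c_0^2\int_0^t r_N\mathrm e^{sr_N}F_{N-1}(s)\,\mathrm ds=c_0^2\mathrm e^{tr_N}F_N(t),$$

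where the last step is the convolution formula for adding $T_N$. This proves (6). For $t=1$ and $\boldsymbol a=(1,-\boldsymbol\alpha)$, its left side equals $(\sigma^2(\boldsymbol g)-\sigma_n^2\|\boldsymbol\alpha\|^2)/\sigma_f^2$. ∎

### D. Learning Error

For the application we need the uniform error bound of [12], carried over to $SE(3)$ in [1]. We include its grid argument for completeness.

**Assumption 1.** The components of the velocity field $\boldsymbol f:SE(3)\to\mathbb R^6$ are independent zero-mean GPs with kernels (2), each with its own hyperparameters. They are observed at $N$ fixed poses with independent $\mathcal N(0,\sigma_n^2)$ noise.

Let $\boldsymbol\mu$ and $\boldsymbol\sigma$ be the vectors of posterior means and standard deviations. Probabilities below are conditional on the data.

**Lemma 1.** *Let Assumption 1 hold, and let a compact set $\mathbb G\subset SE(3)$ be covered by $M$ balls of $d$-radius $\tau$ with centers in $\mathbb G$. Let $L_{f_i},L_{\mu_i},L_{\sigma_i^2}$ be Lipschitz constants on $(\mathbb G,d)$ of the sample $f_i$ and of $\mu_i,\sigma_i^2$. For $\delta\in(0,1)$, set*

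$$\beta=\sqrt{2\log(M/\delta)},\qquad\gamma_i=(L_{f_i}+L_{\mu_i})\tau+\beta\sqrt{L_{\sigma_i^2}\tau}.$$

*Then, with probability at least $(1-\delta)^6$,*

$$\|\boldsymbol f(\boldsymbol g)-\boldsymbol\mu(\boldsymbol g)\|\le\Delta(\boldsymbol g):=\beta\|\boldsymbol\sigma(\boldsymbol g)\|+\|\boldsymbol\gamma\|\qquad\forall\boldsymbol g\in\mathbb G.\tag{7}$$

*Proof:* A standard normal variable exceeds $\beta$ in modulus with probability at most $\mathrm e^{-\beta^2/2}=\delta/M$. By a union bound and independence of the components, $|f_i-\mu_i|\le\beta\sigma_i$ holds for all $i$ at all centers with probability at least $(1-\delta)^6$. Moving a distance at most $\tau$ changes $f_i-\mu_i$ by at most $(L_{f_i}+L_{\mu_i})\tau$, and $\sigma_i$ by at most $\sqrt{L_{\sigma_i^2}\tau}$. Thus $|f_i-\mu_i|\le\beta\sigma_i+\gamma_i$ on $\mathbb G$, and the triangle inequality gives (7). ∎

## IV. Application to Visual Target Tracking

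### A. Error Dynamics

In the setting of [1], [13], a target at pose $\boldsymbol g$ moves with body velocity $\boldsymbol f(\boldsymbol g)$. Its pose $\boldsymbol g_{\rm co}$ relative to the camera and the estimate $\bar{\boldsymbol g}_{\rm co}$ obey

$$\dot{\boldsymbol g}_{\rm co}=-\hat{\boldsymbol V}\boldsymbol g_{\rm co}+\boldsymbol g_{\rm co}\hat{\boldsymbol f}(\boldsymbol g),\qquad\dot{\bar{\boldsymbol g}}_{\rm co}=-\hat{\boldsymbol V}\bar{\boldsymbol g}_{\rm co}-\bar{\boldsymbol g}_{\rm co}\hat{\boldsymbol u}_e.$$

Here $\hat{\boldsymbol V}=-\boldsymbol g_{\rm d}\hat{\boldsymbol u}_c\boldsymbol g_{\rm d}^{-1}$ is the camera velocity and $\boldsymbol g_{\rm d}$ is the constant desired relative pose. By the product rule, the errors $\boldsymbol g_c=\boldsymbol g_{\rm d}^{-1}\bar{\boldsymbol g}_{\rm co}$ and $\boldsymbol g_e=\bar{\boldsymbol g}_{\rm co}^{-1}\boldsymbol g_{\rm co}$ satisfy

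$$\dot{\boldsymbol g}_c=\hat{\boldsymbol u}_c\boldsymbol g_c-\boldsymbol g_c\hat{\boldsymbol u}_e,\qquad\dot{\boldsymbol g}_e=\hat{\boldsymbol u}_e\boldsymbol g_e+\boldsymbol g_e\hat{\boldsymbol f}(\boldsymbol g).\tag{8}$$

The estimated target pose is $\bar{\boldsymbol g}=\boldsymbol g\boldsymbol g_e^{-1}$. For $j\in\{c,e\}$, let $\theta_j\in[0,\pi]$ be the rotation angle of $\boldsymbol R_j$, and put

$$\boldsymbol e_j=\big(\boldsymbol p_j,\tfrac12(\boldsymbol R_j-\boldsymbol R_j^\intercal)^\vee\big),\qquad\boldsymbol A_j=\mathrm{diag}(\boldsymbol R_j,\boldsymbol R_j),\qquad\boldsymbol e=(\boldsymbol e_c,\boldsymbol e_e).$$

**Assumption 2.** For all $t\ge0$ the solution exists, $\boldsymbol g,\bar{\boldsymbol g}\in\mathbb G$, and $\theta_c,\theta_e\le\pi/2$.

Under this assumption,

$$\|\boldsymbol e_j\|^2=\|\boldsymbol p_j\|^2+\sin^2\theta_j,\qquad\tfrac12\sin^2\theta_j\le1-\cos\theta_j\le\sin^2\theta_j.\tag{9}$$

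Let $L_f\ge0$ be a constant with $\|\boldsymbol f(\boldsymbol g)-\boldsymbol f(\bar{\boldsymbol g})\|\le L_f\|\boldsymbol e_e\|$. Any Lipschitz constant of $\boldsymbol f$ on $(\mathbb G,d)$ will do, since (9) gives $d^2(\boldsymbol g,\bar{\boldsymbol g})=\rho_p\|\boldsymbol p_e\|^2+\rho_R(1-\cos\theta_e)\le\|\boldsymbol e_e\|^2$.

### B. Pursuit Bound

With gains $k_c,k_e>0$ and $\boldsymbol z=\boldsymbol e_e-\boldsymbol A_c^\intercal\boldsymbol e_c$, the controller [1, (16)], with its feedback acting on the full error $\boldsymbol e$, is

$$\boldsymbol u_c=-k_c\boldsymbol e_c-\boldsymbol A_c\boldsymbol A_e\boldsymbol\mu(\bar{\boldsymbol g}),\qquad\boldsymbol u_e=-k_e\boldsymbol z-\boldsymbol A_e\boldsymbol\mu(\bar{\boldsymbol g}).\tag{10}$$

We use the storage function $S=s(\boldsymbol g_c)+s(\boldsymbol g_e)$ of [1], [13], where $s=\frac12\|\boldsymbol p\|^2+\frac12\mathrm{tr}(\boldsymbol I-\boldsymbol R)=\frac12\|\boldsymbol p\|^2+1-\cos\theta$.

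**Theorem 2.** *Let Assumption 2 and the conditions of Lemma 1 hold, and suppose*

$$\kappa:=\lambda-L_f>0,\qquad\lambda:=\tfrac12\Big(k_c+2k_e-\sqrt{k_c^2+4k_e^2}\Big).$$

*Then, with probability at least $(1-\delta)^6$, the controller (10) gives $\dot S<0$ whenever $\|\boldsymbol e\|>\Delta(\bar{\boldsymbol g})/\kappa$, and*

$$\limsup_{t\to\infty}\|\boldsymbol e(t)\|\le\sqrt2\,\Delta_{\max}/\kappa,\qquad\Delta_{\max}:=\max_{\mathbb G}\Delta.$$

*Proof:* Suppose $\dot{\boldsymbol g}_j=\hat{\boldsymbol a}\boldsymbol g_j+\boldsymbol g_j\hat{\boldsymbol b}$ with $\boldsymbol a=(\boldsymbol v,\boldsymbol\omega)$ and $\boldsymbol b=(\boldsymbol v',\boldsymbol\omega')$. Then

$$\dot{\boldsymbol p}_j=\boldsymbol\omega\times\boldsymbol p_j+\boldsymbol v+\boldsymbol R_j\boldsymbol v',\qquad\dot{\boldsymbol R}_j=(\boldsymbol\omega+\boldsymbol R_j\boldsymbol\omega')^\wedge\boldsymbol R_j.$$

Since $\mathrm{tr}(\hat{\boldsymbol\xi}\boldsymbol R)=-\boldsymbol\xi^\intercal(\boldsymbol R-\boldsymbol R^\intercal)^\vee$ for $\boldsymbol\xi\in\mathbb R^3$, the derivative of $s(\boldsymbol g_j)$ is $\boldsymbol e_j^\intercal(\boldsymbol a+\boldsymbol A_j\boldsymbol b)$. Applying this to (8) and inserting (10),

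$$\begin{aligned}\dot S&=\boldsymbol e_c^\intercal\boldsymbol u_c+\boldsymbol z^\intercal\boldsymbol u_e+\boldsymbol e_e^\intercal\boldsymbol A_e\boldsymbol f(\boldsymbol g)\\&=-k_c\|\boldsymbol e_c\|^2-k_e\|\boldsymbol z\|^2+\boldsymbol e_e^\intercal\boldsymbol A_e\big(\boldsymbol f(\boldsymbol g)-\boldsymbol\mu(\bar{\boldsymbol g})\big).\end{aligned}$$

In the variables $(\boldsymbol A_c^\intercal\boldsymbol e_c,\boldsymbol e_e)$, the form $k_c\|\boldsymbol e_c\|^2+k_e\|\boldsymbol z\|^2$ has matrix $\left[\begin{smallmatrix}k_c+k_e&-k_e\\-k_e&k_e\end{smallmatrix}\right]\otimes\boldsymbol I_6$, whose least eigenvalue is $\lambda$. On the event (7), $\|\boldsymbol f(\boldsymbol g)-\boldsymbol\mu(\bar{\boldsymbol g})\|\le L_f\|\boldsymbol e\|+\Delta(\bar{\boldsymbol g})$. Hence

$$\dot S\le-\kappa\|\boldsymbol e\|^2+\Delta(\bar{\boldsymbol g})\|\boldsymbol e\|,$$

which is the first claim. By (9), $\frac12\|\boldsymbol e\|^2\le S\le\|\boldsymbol e\|^2$, so Young's inequality gives $\dot S\le-\frac\kappa2S+\frac1{2\kappa}\Delta_{\max}^2$. Thus $\limsup S\le\Delta_{\max}^2/\kappa^2$, and the second claim follows. ∎

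*Remark 1.* In [1, Thm. 2 and Cor. 1], the larger constant $\min\{k_c,k_e\}$ stands in place of $\lambda$. We do not claim that version. Its proof uses $k_c\|\boldsymbol e_c\|^2+k_e\|\boldsymbol z\|^2\ge\min\{k_c,k_e\}\|\boldsymbol e\|^2$, which is false. For unit gains, identity rotations and purely translational errors $\boldsymbol e=(\boldsymbol a,2\boldsymbol a)\neq\boldsymbol 0$, the two sides are $2\|\boldsymbol a\|^2$ and $5\|\boldsymbol a\|^2$.

Nor can that constant follow from a bound on the model error alone. For $\boldsymbol f\equiv\boldsymbol 0$ and $\boldsymbol\mu\equiv-\boldsymbol a$, the same state is an equilibrium with $\|\boldsymbol e\|=\sqrt5\|\boldsymbol a\|>\sqrt2\|\boldsymbol a\|$. The simulation in [1] still satisfies $\kappa>0$, since it has $\lambda\approx4.58$ and $L_f\le4$.

## V. Comparison of Proofs

Table I lists what each proof of Theorem 1 needs when it is written out in full.

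**Table I.** Ingredients of the proofs of Theorem 1.

| Route | For validity | Added for strict definiteness |
|---|---|---|
| Splitting [1] | Euclidean Gaussian kernel, conditional definiteness, Schoenberg's and Schur's theorems | Not treated |
| (3) and Fourier transform [6] | Fourier transform of a Gaussian | Linear independence of exponentials |
| (3) and power series [7], [9] | Schur's theorem or tensor powers of every order, and a limit of kernels | Separation of points and a Vandermonde argument |
| (3) and convolution [8] | An improper integral over $\mathbb R^{12}$ and its translation invariance | Linear independence of shifted Gaussians |
| (3) and induction (Sec. III-B) | Sign of one derivative of a finite sum | The same induction |

The classical routes are also short once their tools are granted. The gain here is that none of those tools has to be proved or quoted. The only facts from analysis are the derivative of the exponential and the monotonicity of a function with nonnegative derivative.

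The embedding (3) and the rescaling between $\mathbf G$ and $\mathbf E$ are standard. Our contribution is the step (4)–(5). We have not found it in the literature on the Gaussian kernel, although an argument this elementary may have been noticed before.

## VI. Conclusion

The $SE(3)$ kernel of [1] is valid because, after a translation and a rescaling, the derivative of its quadratic form on $N$ points is a sum of quadratic forms on $N-1$ points. This identity also yields nonsingular Gram matrices and a lower bound on the posterior variance. The pursuit guarantee built on the kernel holds with the gain constant $\lambda$.
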